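# Narrow Neural Hybrid Equations: The Optimal Flow Width and Lower Bounds for the Jump Width

Claude

*Autonomous unpublished manuscript*

***Abstract*— The universal approximation theorem of Ochoa and Sanfelice for Lipschitz hybrid systems on $\mathbb R^n$ uses a flow network and a jump network of width $2n+2$ and arbitrary depth. We determine how far these widths can be reduced. For every Lipschitz, nonaffine, piecewise $C^2$ activation function, flow width $n+1$ suffices. If the activation is also nondecreasing, as ReLU is, then $n+1$ is optimal, and for $n\ge2$ it is less than the width needed to approximate flow maps uniformly. The proof shows that every Lipschitz flow is a locally uniform limit of flows of vector fields that agree with a diffeomorphism in all but one component. The jump network admits no such saving. For the same nondecreasing activations, and even for mean-square error, its minimal width equals the minimal width for uniform approximation of maps $\mathbb R^n\to\mathbb R^n$, which lies between $\lceil 3n/2\rceil$ and $2n$. One smooth system with a bi-Lipschitz jump map forces both lower bounds $n+1$ and $\lceil 3n/2\rceil$.**

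## I. Introduction

A neural hybrid equation, introduced by Ochoa and Sanfelice [1], replaces the flow map and the jump map of a hybrid system [2] by neural networks, and jumps whenever the nominal system does. According to [1, Thm. 3.10], networks of width $2n+2$ reproduce the solutions of any Lipschitz hybrid system on $\mathbb R^n$, to any accuracy, over compact hybrid time domains. The argument approximates both maps uniformly, using the theorem of Kidger and Lyons [3], and propagates the error along solutions.

The width delivered by this argument is the width needed for uniform approximation of maps $\mathbb R^n\to\mathbb R^n$. For ReLU, Hanin and Sellke [4] showed that $2n$ is enough. For monotone activations there are topological obstructions. Width $n$ fails [4], [5], and width $4$ is necessary in the plane [6]. Chu and Weinkove [7] recently obtained further lower bounds through a connection with immersions of real projective spaces. For $L^p$ approximation of maps, in contrast, ReLU width $n+1$ suffices [8].

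These results do not settle the width needed to approximate *solutions*. Uniform approximation of the vector field is more than is required. Approximation in $L^p$ is too little, since an error on a small set can trap a solution forever. Trajectory approximation theorems for neural ODEs, such as [9], proceed through uniform approximation of the field. The results of [10], [11] use time-dependent fields, and [12] studies interpolation and approximation of maps by autonomous flows. We know of no earlier result that approximates all trajectories with an autonomous field on $\mathbb R^n$ that is too narrow to approximate the nominal field. This paper has three contributions:

1) We prove that flow width $n+1$ suffices for all Lipschitz, nonaffine, piecewise $C^2$ activations, and that it is optimal for the nondecreasing ones. This also gives the minimal width of autonomous neural ODEs for uniform approximation of trajectories.

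2) We show that freedom in the jump times forces the jump network to approximate the jump map uniformly, even if only one initial condition is considered. This identifies the minimal jump width, for both error criteria of [1], with the minimal width for uniform approximation of maps.

3) We construct a smooth system with a bi-Lipschitz jump map, as required in [1, Thm. 4.2], for which nondecreasing activations need flow width $n+1$ and jump width at least $\lceil 3n/2\rceil$.

Our proofs use no result of [1].

## II. Preliminaries

### A. Notation

We write $|x|$ for the Euclidean norm, $|x|_S$ for the distance to a set $S$, $\mathbb B$ for the closed unit ball, and $e_1,\dots,e_n$ for the standard basis. The projection $\pi:\mathbb R^n\to\mathbb R^{n-1}$ deletes the first coordinate, so a vector field splits as $F=(F_1,\pi F)$. Lipschitz means globally Lipschitz unless a set is named.

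The flow of a Lipschitz field $F$ is $\Phi^F_t$. We set
$$d_{X,T}(F,G):=\sup_{x\in X,\ t\in[0,T]}|\Phi^F_t(x)-\Phi^G_t(x)|,\qquad d_T:=d_{\mathbb R^n,T}.$$
If $X$ is compact and Lipschitz fields $G_k$ converge to $F$ uniformly near $\Phi^F_{[0,T]}(X)$, then $d_{X,T}(F,G_k)\to0$. This follows from Grönwall's inequality and needs no common Lipschitz constant for the $G_k$.

### B. Neural Networks

**Definition 2.1** (Networks of Fixed Width)**.** *A network of width $w$ with activation $\sigma:\mathbb R\to\mathbb R$ is a map $\Lambda_d\circ\sigma\circ\Lambda_{d-1}\circ\cdots\circ\sigma\circ\Lambda_0$. Here $d\ge1$ is arbitrary, the $\Lambda_l$ are affine, and each $\sigma$ acts componentwise on $\mathbb R^w$. The class of locally uniform limits of such networks, with any input and output dimensions, is $\mathcal A^\sigma_w$. The least $w$ for which $\mathcal A^\sigma_w$ contains all continuous maps $\mathbb R^n\to\mathbb R^n$ is $W_\sigma(n)$.*

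Narrower hidden layers are included by padding with zero weights.

**Assumption 2.2** (Activation Functions)**.** *The function $\sigma$ is Lipschitz, nonaffine, and $C^2$ outside a finite set.*

Examples are ReLU, leaky ReLU, ELU, tanh, softplus, and GELU. Under this assumption there is a point $u_0$ with $\sigma'(u_0)\neq0$, and
$$R_\delta(u):=\frac{\sigma(u_0+\delta u)-\sigma(u_0)}{\delta\,\sigma'(u_0)}\longrightarrow u\qquad(\delta\to0)\tag{1}$$
locally uniformly. Hence a coordinate can be carried through a network at the cost of one unit of width. Also, $\mathcal A^\sigma_w$ is closed under composition, including composition with affine maps.

The next lemma is due to Hanin and Sellke [4] for ReLU. We include the extension that we need.

**Lemma 2.3** (One Neuron per Output)**.** *Under Assumption 2.2, for each continuous $h:\mathbb R^n\to\mathbb R^l$, the map $y\mapsto(y,h(y))$ belongs to $\mathcal A^\sigma_{n+l}$. In particular, $W_\sigma(n)\le2n$.*

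*Proof.* By treating the components of $h$ in turn, we may take $l=1$. We carry $y$ and operate on one more coordinate $v$. Below, $\ell$ denotes an affine function of $y$.

Suppose first that $\sigma''$ is nonzero on some interval. Choose $u_0$ in that interval with $\sigma'(u_0)\neq0$. Then $R_\delta(u)=u+c\delta u^2+o(\delta)$ locally uniformly, with $c\ne0$. The operation $v\mapsto R_\delta(v+\ell)-\ell$, followed by $v\mapsto R_{-\delta}(v-\ell)+\ell$, sends $v$ to $(1+4c\delta\ell)v+o(\delta)$. With $\delta=1/(4cm)$, its $m$-th iterate converges locally uniformly to $v\mapsto e^{\ell}v$. Alternating such multiplications with additions of constants produces every finite sum $\sum_jc_je^{\ell_j(y)}$, by Horner's rule. These sums are dense by the Stone–Weierstrass theorem.

Otherwise $\sigma$ is piecewise affine and has a corner. Rescaling at the corner, and reflecting if necessary, shows that $\mathcal A_1^\sigma$ contains a function $\rho$ with $\rho(u)=u$ for $u\ge0$ and $\rho(u)=\kappa u$ for $u\le0$, where $-1\le\kappa<1$. If $\kappa\ge0$, the iterates of $\rho$ converge to ReLU. If $\kappa<0$, the map $u\mapsto\rho(u+r/2)-r/2$ fixes $[0,\infty)$ pointwise and sends $[-r,0]$ into $[-r/2,0]$. Composing these maps for $r,r/2,r/4,\dots$ again approximates ReLU.

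Thus the operations $v\mapsto\max\{v,\ell\}$ and $v\mapsto\min\{v,\ell\}$ are available. By [4, Prop. 3], finite sequences of these operations, applied to an affine function, approximate every continuous function uniformly on compact sets. ∎

Our lower bounds start from a standard observation, used in [5], [6].

**Lemma 2.4** (Injective Lifts)**.** *Let $\sigma$ be Lipschitz and nondecreasing, and let $k\ge0$. Each network $\mathbb R^n\to\mathbb R^n$ of width $n+k$ is a locally uniform limit of maps formed by the first $n$ components of injective Lipschitz maps $\mathbb R^n\to\mathbb R^{n+k}$.*

*Proof.* Replace $\sigma$ by $\sigma+\delta\,\mathrm{id}$ with $\delta>0$ small, and perturb all weight matrices to have full rank. Then add $k$ rows to the last matrix to make it invertible. ∎

### C. Diffeomorphisms

For open $\Omega\subset\mathbb R^n$, let $\mathcal D(\Omega)$ be the group of time-one maps of smooth time-dependent vector fields supported in a compact subset of $\Omega$. Write $\mathcal D:=\mathcal D(\mathbb R^n)$.

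**Proposition 2.5** (Disc Theorem [13, Ch. 8, Sec. 3])**.** *Let $n\ge2$ and let $\Omega\subset\mathbb R^n$ be open and connected. Let $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_m$ be orientation-preserving smooth embeddings $\mathbb B\to\Omega$, with disjoint images within each family. Then some $\Theta\in\mathcal D(\Omega)$ satisfies $\Theta\circ\alpha_i=\beta_i$ for all $i$. In particular, $\mathcal D(\Omega)$ acts transitively on $m$-tuples of distinct points of $\Omega$.*

The case of several balls follows from that of one ball by induction, since removing finitely many disjoint smoothly embedded closed balls leaves $\Omega$ connected.

## III. Minimal Widths of Neural Hybrid Equations

We consider hybrid systems
$$\mathcal H:\begin{cases}\dot x=f(x)&x\in C\\ x^+=g(x)&x\in D\end{cases}$$
with solutions as defined in [1], [2]. We call $\mathcal H$ *Lipschitz* if $C,D\subset\mathbb R^n$ are closed, $f$ is Lipschitz on $C$, and $g$ is Lipschitz on $D$. The set $\mathcal S^{\le\tau}_{\mathcal H}(x)$ consists of the maximal solutions from $x$, restricted to the hybrid times $(t,j)$ with $t+j\le\tau$.

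A *neural hybrid equation of widths $(p,q)$* is given by networks $\hat f,\hat g:\mathbb R^n\to\mathbb R^n$ of widths $p,q$, with Lipschitz activations $\sigma_f,\sigma_g$. Its state obeys $\dot\eta=\hat f(\eta)$ while $\mathcal H$ flows and $\eta^+=\hat g(\eta)$ when $\mathcal H$ jumps. Each solution $\phi$ to $\mathcal H$ determines a unique neural solution $\psi_\phi$ with the same domain and initial value. Define
$$E_\tau(x):=\sup_{\phi\in\mathcal S^{\le\tau}_{\mathcal H}(x)}\ \sup_{\operatorname{dom}\phi}|\phi-\psi_\phi|,\qquad E^{\rm gph}_\tau(x):=\sup_{\phi\in\mathcal S^{\le\tau}_{\mathcal H}(x)}d_H(\operatorname{gph}\phi,\operatorname{gph}\psi_\phi),$$
where $d_H$ is the Hausdorff distance and $\sup\varnothing:=0$.

Clearly $E^{\rm gph}_\tau\le E_\tau$. Points of two graphs at distance less than $1$ have the same jump index. Therefore, if $|f|\le M$,
$$E^{\rm gph}_\tau(x)\ge\min\{1,\ E_\tau(x)/(1+M)\}.\tag{2}$$

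**Definition 3.1** (Universal Widths)**.** *Fix $n,\sigma_f,\sigma_g$. The pair $(p,q)$ is* uniformly universal *if, for each Lipschitz $\mathcal H$, compact $K$, and $\tau,\varepsilon>0$, some neural hybrid equation of widths $(p,q)$ satisfies $\sup_KE_\tau\le\varepsilon$. It is* mean-square universal *if the same holds with the requirement $\int_K(E^{\rm gph}_\tau)^2\,dx\le\varepsilon$.*

The integral is the error used in [1, Thm. 4.2]. All our bounds are pointwise in $x$, so it may be read as an upper integral.

**Theorem 3.2** (Sufficient Widths)**.** *If $\sigma_f$ and $\sigma_g$ satisfy Assumption 2.2, then $(n+1,W_{\sigma_g}(n))$ is uniformly universal. In particular, so is $(n+1,2n)$.*

**Theorem 3.3** (Necessary Widths)**.** *For each $n\ge1$ there exist a hybrid system $\mathcal H$, a unit cube $K$, and $\tau,c>0$ such that:*

*(i) $C=\mathbb R^n$, $D$ is compact, $f$ and $g$ are smooth and compactly supported, and $g$ is bi-Lipschitz on $D$;*

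*(ii) every neural hybrid equation with nondecreasing Lipschitz activations, and with $p\le n$ or $q<\lceil3n/2\rceil$, satisfies $E^{\rm gph}_\tau(x)\ge c$ for all $x\in K$.*

**Theorem 3.4** (Characterization of Universal Widths)**.** *Let $\sigma_f,\sigma_g$ be nondecreasing and satisfy Assumption 2.2. The following are equivalent:*

*(i) $(p,q)$ is uniformly universal;*

*(ii) $(p,q)$ is mean-square universal;*

*(iii) $p\ge n+1$ and $q\ge W_{\sigma_g}(n)$.*

*Moreover, $\lceil3n/2\rceil\le W_{\sigma_g}(n)\le2n$.*

Hwang [6] proved that $W_\sigma(2)\ge4$ for these activations. So in the plane the optimal widths are exactly $(3,4)$, compared with $(6,6)$ in [1]. It also follows that $n+1<W_\sigma(n)$ for every $n\ge2$. Hence Theorem 3.2 cannot be obtained by approximating $f$ uniformly.

**Remark 3.5** (Choice of Initial Condition)**.** The statement of [1, Thm. 3.10] lets the neural solution start anywhere in $K$. This does not change the admissible widths. Our upper bound does not use that freedom, and our lower bounds hold when $K$ is replaced by any one of its points.

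## IV. Approximation of Flows with Width $n+1$

We will approximate flows using fields $(a,\pi\Theta)$, where $a$ is a scalar function and $\Theta\in\mathcal D$. The components $\pi\Theta$ will be accurate except near a system of thin walls. There, $a$ will be so large that every solution crosses before the error has any effect.

### A. Thin Walls

Let $e\in\{e_1,-e_1\}$. A *wall for $(F,e)$* is a compact subset $S$ of a hyperplane that has a unit normal $\nu$ with $\nu^\top e>0$ and $\nu^\top F>0$ on $S$. Its *margin* is $\min_S\nu^\top F$.

**Lemma 4.1** (Crossing Thin Walls)**.** *Let $F$ be bounded and $L$-Lipschitz, and let $T,\eta>0$. Let $S=S_1\cup\dots\cup S_m$, where each $S_i$ is a wall for $(F,e)$ with margin at least $3\eta$. Then all sufficiently small $\delta>0$ have the following property. For each bounded Lipschitz $b:\mathbb R^n\to\mathbb R^{n-1}$ with*
$$|b(x)-\pi F(x)|\le\eta\quad\text{whenever }|x|_S\ge\delta,\tag{3}$$
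*there is a function $a$ such that $a-F_1$ is smooth and supported in $S+2\delta\mathbb B$, and*
$$d_T(F,(a,b))\le2\eta Te^{LT}.$$

The order of the quantifiers matters: $\delta$ does not depend on the size of $b$ near $S$.

*Proof.* Let $\nu_i$ be the normal of $S_i$. Choose $c,r>0$ such that, for all $i$, $\nu_i^\top e\ge c$ and $\nu_i^\top F\ge2\eta$ on $S_i+2r\mathbb B$. Put
$$M:=\sup|F|+\eta,\qquad\kappa:=\min\{\eta/(1+M),\,c/2\}.$$
Let $\delta\le r/2$. Take a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $S+\delta\mathbb B$ and is supported in $S+2\delta\mathbb B$. Define
$$U=(a,b):=(F_1,b)+\lambda\chi e.$$
We claim that, for $\lambda$ sufficiently large,
$$\nu_i^\top U\ge\kappa(1+|U|)\quad\text{on }S_i+2r\mathbb B,\qquad i=1,\dots,m.\tag{4}$$
Where $|x|_S\ge\delta$, condition (3) gives $\nu_i^\top U\ge\eta+c\lambda\chi$ and $|U|\le M+\lambda\chi$, which imply (4). Where $|x|_S<\delta$, the difference $U-\lambda e$ is bounded independently of $\lambda$. So (4) holds there once $\lambda$ is large.

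Let $\xi:[0,T]\to\mathbb R^n$ solve $\dot\xi=U(\xi)$. Introduce the parameter $s$ with $ds=(1+|U(\xi)|)\,dt$, and let $[0,\bar s]$ be its range. Then $|d\xi/ds|\le1$. Let $\mu$ be the measure of the set of $s$ for which $|\xi|_S\le2\delta$.

Suppose $|\xi|_{S_i}\le2\delta$ at $s_0$. During $[s_0,s_0+r]\cap[0,\bar s]$, the solution stays in $S_i+2r\mathbb B$. By (4), $\nu_i^\top\xi$ increases there at rate at least $\kappa$. Hence the part of this interval on which $|\xi|_{S_i}\le2\delta$ has measure at most $4\delta/\kappa$. At most $1+\bar s/r$ such intervals cover all visits to $S_i+2\delta\mathbb B$. Since $|U|\le M$ outside $S+2\delta\mathbb B$, we obtain
$$\mu\le\frac{4m\delta}{\kappa}\Big(1+\frac{\bar s}r\Big),\qquad\bar s\le(1+M)T+\mu.$$
If $\delta\le\kappa r/(8m)$, these inequalities give
$$\mu\le\frac{8m\delta}\kappa\Big(1+\frac{(1+M)T}r\Big).$$
This bound is independent of $b$, $\lambda$, and $\xi$. Thus, for small $\delta$,
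$$\int_0^T|U(\xi)-F(\xi)|\,dt\le\eta T+(1+M)\mu\le2\eta T.$$
Grönwall's inequality finishes the proof. ∎

### B. A Normal Form for Flows

Walls for $(F,e_1)$ can be placed wherever $\pi F\neq0$. Near the zero set of $\pi F$ we will instead match $\pi F$ exactly by $\pi\Theta$. The zero set of $\pi\Theta$ is an embedded line, so closed curves of zeros must first be removed from the region of interest.

**Lemma 4.2** (Removing Closed Curves)**.** *Let $n\ge2$, let $F$ be Lipschitz, let $X$ be compact, let $B$ be a closed ball, and let $T,\varepsilon>0$. There is a smooth field $G$, constant outside a compact set, such that:*

*(i) $d_{X,T}(F,G)\le\varepsilon$;*

*(ii) $0$ is a regular value of $\pi G$, and $\Gamma:=(\pi G)^{-1}(0)$ is a finite union of disjoint smooth circles, none contained in $B$.*

*Proof.* Mollify $F$, make it equal to $e_2$ far away, and add a small constant vector chosen by Sard's theorem. This gives a field $G$ with $d_{X,T}(F,G)\le\varepsilon/2$ for which $0$ is a regular value of both $G$ and $\pi G$, and $\Gamma$ is compact. So $\Gamma$ is a finite union of circles.

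Call a circle *inner* if it is contained in $B$. The field $G$ has finitely many zeros on inner circles. We show how to remove one inner circle, with arbitrarily small change in $d_T$ and without changing $G$ near the other circles. Finitely many repetitions then prove the lemma.

*Choosing a circle.* Some component $V\not\subset B$ of $\mathbb R^n\setminus\Gamma$ has an inner circle $\Gamma_1$ in its boundary. For $n\ge3$ this holds because $\mathbb R^n\setminus\Gamma$ is connected and dense.

For $n=2$, delete only the circles that are not inner, and take a component $V_0$ of the remainder that contains an inner circle. Its boundary is empty or is a union of deleted circles, so $V_0$ contains a point outside $B$. Follow a path in $V_0$ from that point until it first meets an inner circle $\Gamma_1$. Before this meeting, the path lies in a component $V$ with the required property.

Choose $z\in V\setminus B$, and $y\in\Gamma_1$ with $G(y)\ne0$. Then $G(y)$ is a positive multiple of some $e\in\{e_1,-e_1\}$. The open set
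$$\Omega:=\{x:G(x)\notin\{-se:s\ge0\}\}\setminus(\Gamma\setminus\Gamma_1)$$
contains the connected set $V\cup\{y\}$.

*A path made of walls.* For $x\in\Omega$, the open cone $\{\nu:\nu^\top e>0,\ \nu^\top G(x)>0\}$ contains $e+G(x)/|G(x)|$. It therefore contains two nonparallel unit vectors $\nu_1,\nu_2$. Since $\nu_1^\perp+\nu_2^\perp=\mathbb R^n$, each point near $x$ is joined to $x$ by two short segments, perpendicular to $\nu_1$ and $\nu_2$ respectively. These segments lie in $\Omega$ and are walls for $(G,e)$. By connectedness, $y$ and $z$ are joined by a polygonal path $S\subset\Omega$ whose segments are all walls.

*Moving the circle.* Apply Lemma 4.1 to $G$ and $S$, with $\eta$ as small as desired. Take $\delta$ so small that $S+2\delta\mathbb B$ misses $\Gamma\setminus\Gamma_1$. Proposition 2.5 gives $\theta\in\mathcal D(\{x:|x|_S<\delta\})$ with $\theta(y)=z$. The map $b:=\pi G\circ\theta^{-1}$ satisfies (3) for $G$, and has $0$ as a regular value. Its zero set is $\theta(\Gamma_1)\cup(\Gamma\setminus\Gamma_1)$, and $\theta(\Gamma_1)$ contains $z\notin B$. Replace $G$ by the resulting smooth field $(a,b)$. ∎

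The following theorem is the main step. Its proof compresses small cells and relocates them by a diffeomorphism, a device familiar from $L^p$ approximation [10], [11]. Choosing the cell faces transverse to the field is in the spirit of Thurston's jiggling lemma [14].

**Theorem 4.3** (One Free Component Suffices)**.** *Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz, let $X$ be compact, and let $T,\varepsilon>0$. There exist $\Theta\in\mathcal D$ and a Lipschitz $a:\mathbb R^n\to\mathbb R$ such that*
$$d_{X,T}\big(F,(a,\pi\Theta)\big)\le\varepsilon.$$

*Proof.* For $n=1$, take $a=F$. Let $n\ge2$ and $\varepsilon<1$. Put $R:=\Phi^F_{[0,T]}(X)$ and choose a closed ball $B\supset R+2\mathbb B$. Let $G$ and $\Gamma$ be given by Lemma 4.2 with accuracy $\varepsilon/2$, and let $L$ be a Lipschitz constant of $G$.

*Step 1: exact matching near $\Gamma\cap B$.* Delete from each circle of $\Gamma$ a short open arc outside $B$. The remaining disjoint compact arcs $J_1,\dots,J_m$ cover $\Gamma\cap B$.

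Extend an arclength parameter on $J_l$ to a smooth function $t_l$ near $J_l$. Since $0$ is a regular value of $\pi G$, the map $\Psi_l:=(t_l,\pi G)$ has invertible derivative along $J_l$. Choose the signs and additive constants of the $t_l$ so that these derivatives have positive determinant and the segments $\Psi_l(J_l)$ are disjoint.

As $\Psi_l$ is injective on $J_l$, it embeds a neighborhood of $J_l$. Let $N_l$ be the preimage, in that neighborhood, of a thin closed ellipsoid containing $\Psi_l(J_l)$ in its interior. We may take the $N_l$ disjoint and the ellipsoids disjoint. Proposition 2.5 gives $\Theta_0\in\mathcal D$ equal to $\Psi_l$ on each $N_l$. With $N:=\bigcup_lN_l$,
$$\pi\Theta_0=\pi G\ \text{ on }N,\qquad\Gamma\cap B\subset\operatorname{int}N.$$

*Step 2: cells bounded by walls.* On the compact set $A:=B\setminus\operatorname{int}N$, we have $\pi G\ne0$. So for $x\in A$ the open cone $\{\nu:\nu^\top e_1>0,\ \nu^\top G(x)>0\}$ is nonempty and contains a basis. By compactness, there are $\eta_0,r_0>0$ such that each $x\in A$ has a basis of unit vectors $\nu$ satisfying
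$$\nu^\top e_1>0,\qquad\nu^\top G\ge3\eta_0\ \text{ on }x+r_0\mathbb B.\tag{5}$$
Fix $\eta\in(0,\eta_0]$ with $2\eta Te^{LT}\le\varepsilon/2$. Then fix $r\in(0,r_0/2]$ with $Lr\le\eta/2$.

Cover $A$ by finitely many parallelepipeds $Q_1,Q_2,\dots$ of diameter at most $r$, each centered at a point of $A$ and having the basis of that point as facet normals. Cut $Q_i$ by the facet hyperplanes of all $Q_j$ with $j<i$ that meet it. Discard the pieces contained in an earlier $Q_j$.

The remaining $n$-dimensional pieces $P_1,\dots,P_s$ are convex polytopes with disjoint interiors. They cover $A$ and have diameter at most $r$. Each of their facets lies in a facet hyperplane of some $Q_j$, within distance $2r$ of the center of $Q_j$. By (5), it is a wall for $(G,e_1)$ with margin at least $3\eta$. Let $S:=\bigcup_i\partial P_i$, and fix $\delta$ from Lemma 4.1.

*Step 3: matching on the cells.* Choose $z_i\in\operatorname{int}P_i$. The set $\mathbb R^n\setminus\Theta_0(N)$ is connected. So a diffeomorphism in $\mathcal D(\mathbb R^n\setminus\Theta_0(N))$ moves the points $\Theta_0(z_i)$ with $z_i\notin N$ to points $(u_i,\pi G(z_i))$, where the $u_i$ are large and distinct. Composing it with $\Theta_0$ gives $\Theta_1\in\mathcal D$ with
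$$\pi\Theta_1=\pi G\quad\text{on }N\cup\{z_1,\dots,z_s\}.$$

Let $P_i^\delta:=\{x\in P_i:|x|_{\partial P_i}\ge\delta\}$. Take a smooth cutoff $\chi_i$, supported in $\operatorname{int}P_i$ and equal to $1$ on the convex hull of $P_i^\delta\cup\{z_i\}$. The flow of $\chi_i(x)(z_i-x)$ contracts $P_i^\delta$ toward $z_i$. After a long enough time it gives $\theta_i\in\mathcal D(\operatorname{int}P_i)$ with
$$|\pi\Theta_1(\theta_i(x))-\pi G(z_i)|\le\eta/2\qquad\forall x\in P_i^\delta.$$
Set $\Theta:=\Theta_1\circ\theta_1\circ\dots\circ\theta_s$.

Let $x\in B$ with $|x|_S\ge\delta$. If $x\in P_i$ for some $i$, then $x\in P_i^\delta$ and $|\pi\Theta(x)-\pi G(x)|\le\eta/2+Lr\le\eta$. Otherwise $x\in N$ and all $\theta_i$ fix $x$, so $\pi\Theta(x)=\pi G(x)$.

*Step 4: the free component.* Take a smooth $\zeta:\mathbb R^n\to[0,1]$, supported in $B$ and equal to $1$ on $R+\mathbb B$. By Step 3, the map $b:=\pi G+\zeta(\pi\Theta-\pi G)$ satisfies (3) for $G$. Lemma 4.1 gives $a$ with $d_T(G,(a,b))\le\varepsilon/2$, so $d_{X,T}(F,(a,b))\le\varepsilon$.

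In particular, the solutions of $(a,b)$ from $X$ stay in $R+\mathbb B$ up to time $T$. There $b=\pi\Theta$, so they are also the solutions of $(a,\pi\Theta)$. ∎

### C. Realization by Networks

**Corollary 4.4** (Neural ODEs of Width $n+1$)**.** *Let $\sigma$ satisfy Assumption 2.2. For each Lipschitz $F:\mathbb R^n\to\mathbb R^n$, compact $X$, and $T,\varepsilon>0$, there is a network $\hat f$ of width $n+1$ with $d_{X,T}(F,\hat f)\le\varepsilon$.*

*Proof.* By Lemma 2.3, $\mathcal A^\sigma_{n+1}$ contains $y\mapsto y+h(y)e_i$ for each continuous scalar $h$ and each $i$. Let $\Theta\in\mathcal D$ be generated by the field $Y(t,y)$. Composing the maps $y\mapsto y+\Delta t\,Y_i(t,y)e_i$ over $i=1,\dots,n$ gives an Euler step up to a uniform error $O(\Delta t^2)$. This scheme converges uniformly to $\Theta$, so $\Theta\in\mathcal A^\sigma_{n+1}$.

Take $U=(a,\pi\Theta)$ from Theorem 4.3 with accuracy $\varepsilon/2$. It is the composition
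$$x\mapsto y=\Theta(x),\qquad y\mapsto\big(y,a(\Theta^{-1}(y))\big),\qquad(y,v)\mapsto(v,\pi y).$$
Hence $U\in\mathcal A^\sigma_{n+1}$. Any network sufficiently close to $U$ on a large ball satisfies $d_{X,T}(U,\hat f)\le\varepsilon/2$. ∎

*Proof of Theorem 3.2.* Extend $f$ and $g$ to maps on $\mathbb R^n$ with a common Lipschitz constant $L\ge1$. Solutions from $K$ up to hybrid time $\tau$ consist of at most $2\tau+1$ stages. Each stage is an application of $g$, or a flow of $f$ for time at most $\tau$. These solutions therefore stay in a compact set $X_0$.

Put $X:=X_0+\mathbb B$ and $\Lambda:=\max\{L,e^{L\tau}\}$. For $\eta>0$, choose $\hat f$ of width $n+1$ with $d_{X,\tau}(f,\hat f)\le\eta$. Choose $\hat g$ of width $W_{\sigma_g}(n)$ with $|g-\hat g|\le\eta$ on $X$.

If $|\phi-\psi_\phi|\le\epsilon\le1$ at the start of a stage, then the neural state lies in $X$ at that time. The error throughout the stage is therefore at most $\Lambda\epsilon+\eta$. By induction,
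$$\sup_KE_\tau\le(2\tau+1)\Lambda^{2\tau+1}\eta$$
whenever the right side is at most $1$. Take $\eta$ small. ∎

**Remark 4.5** (Other Activations)**.** For every activation allowed in [1, Assumption 3.9], the same proof gives widths $(n+2,2n+1)$. Such an activation satisfies (1) and is not a polynomial, so the sums $\sum_jc_j\sigma(\ell_j(y))$ are dense [15]. One extra neuron evaluates their terms one at a time, as in [3]. This proves Lemma 2.3 with width $n+l+1$.

## V. Lower Bounds

### A. From One Initial Condition to Uniform Approximation

Let $c_i:=10ie_1$ and $Q_i:=c_i+[0,6]^n$ for $i=1,\dots,n$, and let $c_{n+1}:=0$. Put
$$Z:=[2,4]^n,\qquad K:=c_1+[0,1]^n,\qquad\tau:=6n+4.$$
A *scanning system* has $C=\mathbb R^n$ and $D=Q_1\cup\dots\cup Q_n\cup Y$, where $Y\subset Z$ is compact. Its maps $f,g$ are smooth and compactly supported, and
$$f(x)=e_i,\qquad g(x)=x-c_i+c_{i+1}\qquad\text{near }Q_i.$$
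We are free to prescribe $f$ and $g$ near $Z$. Let $L$ be a Lipschitz constant of both.

**Lemma 5.1** (Scanning)**.** *Consider a scanning system, any Lipschitz $\hat f$, and any continuous $\hat g$. If $E_\tau(x)\le\varepsilon\le1$ at one point $x\in K$, then:*

*(i) $d_{Z,4}(f,\hat f)\le(1+e^{4L})\varepsilon$;*

*(ii) $|g(z)-\hat g(z)|\le(1+L)\varepsilon$ whenever $z+\varepsilon\mathbb B\subset Y$.*

*Proof.* Write $x=c_1+u$. For $y\in[1,5]^n$, put $t_i:=y_i-u_i\in[0,5]$. There is a solution from $x$ that flows in $Q_i$ for time $t_i$ and then jumps, for $i=1,\dots,n$. It reaches $y$ at a hybrid time with $t+j\le6n$. At that time the neural state is
$$P(y):=\hat g\circ\Phi^{\hat f}_{t_n}\circ\dots\circ\hat g\circ\Phi^{\hat f}_{t_1}(x).$$
The map $P$ is continuous, and $|P(y)-y|\le\varepsilon$.

For $z\in Z$, apply Brouwer's theorem to $y\mapsto z+y-P(y)$ on $z+\varepsilon\mathbb B$. It gives $y$ with $|y-z|\le\varepsilon$ and $P(y)=z$.

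Continuing the nominal solution from $y$ by flow gives $|\Phi^f_t(y)-\Phi^{\hat f}_t(z)|\le\varepsilon$ for $t\le4$, which proves (i). If $z+\varepsilon\mathbb B\subset Y$, the solution may instead jump from $y$. This gives $|g(y)-\hat g(z)|\le\varepsilon$ and proves (ii). All these solutions extend to maximal ones by flowing forever. ∎

### B. An Obstruction for the Flow Network

**Lemma 5.2** (Two Sinks)**.** *Let $X$ be the union of disjoint balls $z_1+r\mathbb B$ and $z_2+r\mathbb B$. Let $f$ be Lipschitz, with $f(x)=z_i-x$ on $z_i+r\mathbb B$. Every network $\hat f$ of width at most $n$ with a nondecreasing Lipschitz activation satisfies $d_{X,4}(f,\hat f)\ge r/4$.*

*Proof.* Otherwise Lemma 2.4 gives an injective Lipschitz field $U$ with $d_{X,4}(f,U)<r/4$. Since $e^{-2}<1/4$, the map $\Phi^U_t$ sends $z_i+r\mathbb B$ into $z_i+(r/2)\mathbb B$ for $t\in[2,4]$. By iteration, the same holds for all $t\ge2$.

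Thus no point of the boundary sphere is periodic or an equilibrium. The maps $(\Phi^U_t(x)-x)/t$ for $0<t\le2$, extended by $U(x)$ at $t=0$, form a homotopy with no zeros on that sphere. At $t=2$ the map points inward, so its Brouwer degree on the ball is $(-1)^n$. Hence $U$ has a zero in each ball, contradicting injectivity. ∎

### C. An Obstruction for the Jump Network

We want an obstruction from an *injective* jump map, so we cannot use double points of the target. Instead we use a reflection whose axis twists along a projective space.

Let $m:=\lfloor(n-1)/2\rfloor$. Since $n\ge2m+1$, there is a smoothly embedded copy $\Sigma\subset\operatorname{int}Z$ of $\mathbb{RP}^m$. Let $\lambda$ be its tautological line bundle and $\mathcal N$ its normal bundle. The bundle $\operatorname{Hom}(\lambda,\mathcal N)$ has rank $n-m>m$, so it has a smooth section without zeros. We may therefore regard $\lambda$ as a subbundle of $\mathcal N$.

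For $x\in\Sigma$, let $A_x$ be the orthogonal reflection of $\mathbb R^n$ that negates the line $\lambda_x$. Near $\Sigma$, define
$$h(x+v):=x+A_xv,\qquad x\in\Sigma,\ v\in\mathcal N_x.$$
This is a smooth involution of a thin closed tubular neighborhood $Y_1\subset\operatorname{int}Z$, and its derivative at $x\in\Sigma$ is $A_x$. Take a closed ball $Y_2\subset Z$ disjoint from $Y_1$, with center $o$. Set $h:=\mathrm{id}$ near $Y_2$, $A_o:=I$, and $Y:=Y_1\cup Y_2$.

The proof below uses odd maps on sphere bundles, a classical tool in immersion theory [16]. For lower bounds with general continuous targets, see [6], [7]. Our purpose here is to handle a bi-Lipschitz target.

**Lemma 5.3** (A Twisted Reflection)**.** *There are a compact $Y_0\subset\operatorname{int}Y$ and $\gamma>0$ such that $\sup_{Y_0}|h-\hat g|\ge\gamma$ for every network $\hat g$ of width less than $\lceil3n/2\rceil$ with a nondecreasing Lipschitz activation.*

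*Proof.* Choose $r>0$ so small that $Y_0:=(\Sigma\cup\{o\})+r\mathbb B\subset\operatorname{int}Y$ and
$$|h(x+rv)-h(x-rv)-2rA_xv|\le r/2\qquad\forall x\in\Sigma\cup\{o\},\ v\in S^{n-1}.$$
Put $\gamma:=r/2$. Note that $\lceil3n/2\rceil-1=n+m$. If the claim fails, Lemma 2.4 gives a continuous injection $\Xi:\mathbb R^n\to\mathbb R^{n+m}$ whose first $n$ components are within $\gamma$ of $h$ on $Y_0$. The map
$$\Delta(x,v):=\Xi(x+rv)-\Xi(x-rv)$$
is odd in $v$ and has no zeros on $\mathbb R^n\times S^{n-1}$. For $x\in\Sigma\cup\{o\}$, its inner product with $(A_xv,0)$ is at least $r/2$.

For $x\in\Sigma$, deform $(A_xv,0)$ linearly to $\Delta(x,v)$. Next move $x$ along the segment to $o$. Finally deform $\Delta(o,v)$ linearly to $(v,0)$. This gives a continuous map
$$\Psi:\Sigma\times[0,1]\times S^{n-1}\to\mathbb R^{n+m}\setminus\{0\},$$
odd in $v$, with $\Psi(x,0,v)=(A_xv,0)=\Psi(x,1,A_xv)$.

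Let $\xi$ be the vector bundle over $\Sigma\times S^1$ obtained from $\Sigma\times[0,1]\times\mathbb R^n$ by identifying $(x,0,v)$ with $(x,1,A_xv)$. Then $\Psi$ descends to a fiberwise odd map on the sphere bundle of $\xi$. It induces a map from the projective bundle $\mathbb P(\xi)$ to $\mathbb{RP}^{n+m-1}$ that preserves tautological line bundles. Use cohomology with $\mathbb Z/2$ coefficients, and let $u\in H^1(\mathbb P(\xi))$ be the tautological class. It follows that
$$u^{n+m}=0.\tag{6}$$

We now compute this class. Let $\mu$ be the Möbius line bundle over $S^1$, and put $\alpha:=w_1(\lambda)$ and $\beta:=w_1(\mu)$. Then $\xi=\lambda^\perp\oplus(\lambda\otimes\mu)$, where $\lambda\oplus\lambda^\perp$ is trivial. Its total Stiefel–Whitney class is $(1+\alpha+\beta)/(1+\alpha)$, so
$$w_i(\xi)=\beta\alpha^{i-1},\qquad i\ge1.$$
By the projective bundle theorem [17], $H^*(\mathbb P(\xi))$ is free over $H^*(\Sigma\times S^1)$ with basis $1,u,\dots,u^{n-1}$, and $u^n=\sum_{i=1}^nw_i(\xi)u^{n-i}$.

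Let $k_j$ be the coefficient of $u^{n-1}$ in $u^{n-1+j}$. Then $k_0=1$ and $k_j=\sum_{i=1}^jw_i(\xi)k_{j-i}$ for $1\le j\le n$. Since $\beta^2=0$, induction gives $k_j=w_j(\xi)$. In particular, $k_{m+1}=\beta\alpha^m\neq0$, contradicting (6). ∎

### D. Proofs of the Lower Bound Theorems

*Proof of Theorem 3.3.* Take a scanning system with $Y$ as in Section V-C and $g=c_1+h$ near $Y$. Choose $f$ to have two sinks as in Lemma 5.2, with both balls in $Z$.

The map $g$ sends $Q_1,\dots,Q_n,Y$ injectively into the disjoint sets $Q_2,\dots,Q_n,[0,6]^n,Q_1$, respectively. Its derivative is invertible at every point of the compact set $D$. Hence $g$ is bi-Lipschitz on $D$, and (i) holds.

Suppose $E_\tau(x)\le\varepsilon$ for some $x\in K$. If $p\le n$, then Lemma 5.1(i) contradicts Lemma 5.2 for small $\varepsilon$. If $q<\lceil3n/2\rceil$, then Lemma 5.1(ii) contradicts Lemma 5.3, applied to $\hat g-c_1$, once $\varepsilon\le1$, $Y_0+\varepsilon\mathbb B\subset Y$, and $(1+L)\varepsilon<\gamma$. Both thresholds depend only on the system. Now (2) gives (ii). ∎

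*Proof of Theorem 3.4.* Theorem 3.2 gives (iii)⇒(i), and $E^{\rm gph}_\tau\le E_\tau$ gives (i)⇒(ii). If $p\le n$, then Lemmas 5.1 and 5.2, together with (2), show that (ii) fails.

Suppose $q<W_{\sigma_g}(n)$. Then some continuous map has positive uniform distance, on some compact set, from all networks of width $q$. After smoothing and an affine change of the input, we may take the map to be smooth and the set to be $[5/2,7/2]^n$. Use this map as $g$ near $Y:=Z$ in a scanning system. Lemma 5.1(ii) and (2) bound $E^{\rm gph}_\tau$ below by a positive constant throughout $K$. So (ii) fails again.

The bounds on $W_{\sigma_g}(n)$ follow from Lemmas 2.3 and 5.3. ∎

**Remark 5.4** (Mean-Square Error of Maps and of Solutions)**.** In the system of Theorem 3.3, take $\hat f=f$, and let $\hat g$ differ from $g$ by a bump of height one on a tiny ball about $o$. The $L^2$ errors of the maps are arbitrarily small. Yet Lemma 5.1 and (2) keep $\int_K(E^{\rm gph}_\tau)^2dx$ bounded away from zero. Thus, even for smooth data with $g$ bi-Lipschitz, $L^2$ bounds on the maps alone do not control the error in [1, Thm. 4.2]. This does not contradict that theorem, which asserts the existence of suitable wide networks.

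**Remark 5.5** (The Price of a Narrow Flow Network)**.** Steep networks cannot be avoided in Corollary 4.4. Let $f$ be $L$-Lipschitz with $|f|\le M$. Suppose it has uniform distance $\gamma>0$ on a compact set $X$ from all networks of a given width. Lemma 5.3 supplies such fields for width $n+1$ and nondecreasing activations when $n\ge3$. Let $\hat f$ be an $\hat L$-Lipschitz network of that width with $d_{X,T}(f,\hat f)\le\varepsilon\le\gamma T/2$. Comparing the two integral equations from a point where $|f-\hat f|\ge\gamma$ gives
$$t\gamma\le\varepsilon+(L+\hat L)\,t\,(Mt+\varepsilon),\qquad0\le t\le T.$$
Taking $t=2\varepsilon/\gamma$ yields $L+\hat L\ge\gamma^2/\big(2\varepsilon(2M+\gamma)\big)$.

## VI. Conclusions

For nondecreasing activations satisfying Assumption 2.2, the two networks of a neural hybrid equation have different minimal widths in every dimension $n\ge2$. The flow network needs exactly $n+1$, because its errors can be confined to thin walls that every solution crosses quickly. The jump network needs the full width $W_\sigma(n)$ for uniform approximation, because varying the jump times exposes it to every point of an open set.

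We have not determined $W_\sigma(n)$ for $n\ge3$ beyond the bounds $\lceil3n/2\rceil$ and $2n$, nor whether restricting to bi-Lipschitz jump maps lowers the minimal jump width. Our construction also gives no bound on the depth needed at flow width $n+1$.

## References

[1] D. E. Ochoa and R. G. Sanfelice, "Neural hybrid equations: Models, basic properties, and approximation results."

[2] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[3] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," in *Proc. Conf. Learn. Theory*, 2020, pp. 2306–2327.

[4] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

[5] J. Johnson, "Deep, skinny neural networks are not universal approximators," in *Int. Conf. Learn. Represent.*, 2019.

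[6] G. Hwang, "Minimum width for deep, narrow MLP: A diffeomorphism approach," arXiv:2308.15873, 2023.

[7] B. Chu and B. Weinkove, "The minimal width of neural networks and immersions of real projective space," arXiv:2610.20229, 2026.

[8] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," in *Int. Conf. Learn. Represent.*, 2021.

[9] Z. Li, K. Liu, L. Liverani, and E. Zuazua, "Universal approximation of dynamical systems by semi-autonomous neural ODEs and applications," arXiv:2407.17092, 2024.

[10] Q. Li, T. Lin, and Z. Shen, "Deep learning via dynamical systems: An approximation perspective," *J. Eur. Math. Soc.*, vol. 25, 2023.

[11] D. Ruiz-Balet and E. Zuazua, "Neural ODE control for classification, approximation, and transport," *SIAM Rev.*, vol. 65, 2023.

[12] Q. Liu, Q. Lü, and E. Zuazua, "Autonomous flows: Exact finite interpolation and uniform approximation obstructions," arXiv:2609.14002, 2026.

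[13] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[14] W. Thurston, "The theory of foliations of codimension greater than one," *Comment. Math. Helv.*, vol. 49, pp. 214–231, 1974.

[15] A. Pinkus, "Approximation theory of the MLP model in neural networks," *Acta Numer.*, vol. 8, pp. 143–195, 1999.

[16] A. Haefliger and M. W. Hirsch, "Immersions in the stable range," *Ann. of Math.*, vol. 75, pp. 231–241, 1962.

[17] D. Husemoller, *Fibre Bundles*, 3rd ed. Springer, 1994.
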